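# Clustering Gaussian populations of curves using projections can require exponentially many clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two populations of curves can be clustered asymptotically perfectly from one projection when the projected means are far apart relative to the projected standard deviations. We ask what remains of this property for $K$ equally likely Gaussian populations, every two of which possess it. By pinning increments of a Brownian motion, we construct such populations for which every partition of the function space into $L$ convex clusters has purity at most $(1+2\log_2L)/K$, up to an arbitrarily small error. The bound covers $k$-means and its hierarchical version, with any number of projections. It is sharp, including the factor 2: as $L\to\infty$, a hierarchical rule built from the true distributions always attains purity $\{1-o(1)\}\min(1,2K^{-1}\log_2L)$. In the worst case, therefore, purity tending to one takes $2^{K/2+o(K)}$ convex clusters. If, along the projection that separates a pair, no population has standard deviation above $K^a$ times half the distance between the means of the pair, where $0<a\le 1/2$, this number becomes $\exp(K^{2a+o(1)})$. With a common covariance, $K$ clusters suffice.

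**Keywords:** asymptotically perfect clustering, convex partition, entropy, hierarchical clustering, $k$-means, purity.

## 1 Introduction

We study the clustering of curves from $K$ populations by methods that act on projections of the curves. For $K=2$, Delaigle, Hall and Pham (2019), referred to below as DHP, showed that $k$-means applied to a single well chosen projection can be asymptotically perfect. Their result carries over to clustering the near perfect classification of Delaigle and Hall (2012), which for Gaussian processes reflects mutual singularity (Berrendero et al., 2018). For more populations, DHP apply their method hierarchically. Their Theorem 4 treats four populations with a common covariance, whose means form two well separated pairs. They indicate that covariances may differ if the projected populations have comparable dispersion, and that other cases may call for several projections.

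A natural hope is that, with enough projections, the two-population condition need only be checked for each pair. We show that this fails for every $K\ge3$, and that for large $K$ the failure is nearly total. We construct equally likely Gaussian populations, any two of which can be clustered asymptotically perfectly, such that $L$ convex clusters have purity at most $2(1+\log_2L)/K$. Here purity is the proportion of curves that belong to the dominant population of their cluster. With $K=100$, a hundred clusters give purity below 16%, and a purity of 90% requires more than $10^{13}$ clusters.

We then show that this is asymptotically the worst that can happen to pairwise separable Gaussian populations. Comparing populations one pair at a time eliminates one of them whenever the number of clusters doubles. We prove that, when the distributions are known, a more careful rule eliminates two populations per doubling, to first order. Finally, we identify the source of the difficulty, which is the dispersion of a third population along the projection that separates a given pair, and we determine how the number of clusters grows with it, up to logarithmic factors in the exponent.

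Earlier positive results for several populations use more than pairwise separation, or use nonlinear features. Brubaker and Vempala (2008) assume that the populations have small overlap on one subspace of dimension $K-1$, Davis et al. (2021) assume a common covariance, and Cuesta-Albertos and Dutta (2023) transform the curves nonlinearly. The closest published negative result that we know of is due to Daniely et al. (2012). They showed that classifiers using all pairwise linear comparisons can be more accurate than trees with $K$ leaves and than rules that maximise $K$ affine scores. Their comparison ranges over arbitrary distributions and keeps one cell per class, whereas ours concerns Gaussian populations and any number of cells. That recursive splitting may have to cut disjoint objects is also familiar in computational geometry (Paterson and Yao, 1990).

Two ideas are borrowed from other fields. Attaching one coordinate to each pair, and then applying Shearer's entropy inequality, comes from the work of Chattopadhyay et al. (2020) on communication complexity. Our hierarchical rules use the algorithm of Grigoriadis and Khachiyan (1995) for matrix games.

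## 2 Framework

### 2.1 Clustering rules based on projections

Let $X$ be a random element of $L_2(\mathcal I)$, where $\mathcal I=[0,1]$, drawn from one of the populations $\Pi_1,\ldots,\Pi_K$, where $K\ge2$. Throughout, the index $J$ of that population is uniform on $\{1,\ldots,K\}$. Write $P_k$ for the distribution of $X$ given $J=k$, and put $x(\psi)=\int_{\mathcal I}\psi\,x$. Let $\nu_k(\psi)$ and $\sigma_k(\psi)$ be the mean and standard deviation of $X(\psi)$ under $P_k$. We use $C$ for absolute constants, which may change from one appearance to the next, and $\log$ for the natural logarithm.

A *convex rule* with $L$ clusters is a partition of $L_2(\mathcal I)$ into convex Borel sets $\mathcal C_1,\ldots,\mathcal C_L$, some of which may be empty. It is *hierarchical* if it is obtained from the whole space by repeatedly dividing a cell according to whether $x(\psi)\le c$, with $\psi$ and $c$ chosen afresh at each division.

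The weighted $k$-means method of DHP assigns a curve to the nearer of two centres, in a weighted Euclidean distance between vectors $(x(\psi_1),\ldots,x(\psi_p))$. The difference between the two squared distances is affine in $x$. Hence, whatever the value of $p$, repeated use of the method produces a hierarchical rule. Likewise, $k$-means with $L$ centres, applied to projections or to whole curves, produces a convex rule when ties go to the centre with the smallest index.

We measure performance by the population version of the purity index used in section 4.2.1 of DHP:
$$
\text{purity}=\frac1K\sum_{c=1}^L\max_{1\le k\le K}P_k(\mathcal C_c).\tag{2.1}
$$
Equivalently, give each cluster a label in $\{1,\ldots,K\}$; purity is the probability that the cluster containing $X$ has label $J$, maximised over labellings. The index is lenient, since it does not penalise a rule for scattering a population over many clusters.

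### 2.2 Pairwise separable populations

We call the populations *pairwise separable* if, for each pair $k\ne\ell$, there is a sequence of functions $\psi=\psi_{k\ell}^{(r)}=\psi_{\ell k}^{(r)}$ along which
$$
\frac{|\nu_k(\psi)-\nu_\ell(\psi)|}{\max\{\sigma_k(\psi),\sigma_\ell(\psi)\}}\to\infty\quad\text{as }r\to\infty.\tag{2.2}
$$
This is condition (5.2) of DHP, imposed on each pair. Their Theorem 3 deduces from it that $k$-means clusters the pair asymptotically perfectly, provided that $\sigma_k(\psi)$ and $\sigma_\ell(\psi)$ are of the same order. (They expand $\psi$ in eigenfunctions, but for Gaussian data that form plays no role in their proof.)

It is convenient to standardise the projections. Put $D_{kk}=0$ and, with $\psi=\psi^{(r)}_{k\ell}$,
$$
D_{k\ell}(x)=\frac{2x(\psi)-\nu_k(\psi)-\nu_\ell(\psi)}{\nu_k(\psi)-\nu_\ell(\psi)}.\tag{2.3}
$$
Then $D_{\ell k}=-D_{k\ell}$ and, under $P_k$, the variable $D_{k\ell}(X)$ has mean 1 and variance tending to 0. Call a curve $x$ *typical of* $\Pi_j$ if $|D_{j\ell}(x)-1|\le1/2$ for all $\ell\neq j$. By Chebyshev's inequality,
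$$
P(X\text{ is typical of }\Pi_J)\to1\quad\text{as }r\to\infty.\tag{2.4}
$$

These quantities give a simple hierarchical rule, the *knockout* on a set $V$ of indices. Take two remaining indices $k$ and $\ell$, discard $k$ if $D_{k\ell}(x)\le0$ and $\ell$ otherwise, and continue until one index is left. The rule has at most $2^{\#V-1}$ clusters, and it returns $j$ whenever $j\in V$ and $x$ is typical of $\Pi_j$. Thus $2^{K-1}$ clusters always give purity arbitrarily close to 1.

## 3 Theoretical limits of clustering by projections

In section 3.1 we construct populations on which all convex rules of moderate size perform poorly. In section 3.2 we show that the resulting bound cannot be improved to first order.

### 3.1 Populations that need exponentially many clusters

Divide $\mathcal I$ into $N=K(K-1)/2$ intervals $\mathcal I_e$ of equal length, one for each pair $e=\{k,\ell\}$. Let $h_e(t)$ be $N^{1/2}$ times the length of $\mathcal I_e\cap[0,t]$. A standard Brownian motion can be written as $\sum_e\xi_eh_e+Z$. Here the $\xi_e$ are its standardised increments, which are independent $N(0,1)$ variables, and $Z$ is independent of them and consists of independent Brownian bridges on the intervals $\mathcal I_e$.

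Fix $\tau>0$. We obtain $\Pi_k$ by pinning the $K-1$ increments whose pair contains $k$. That is, under $P_k$,
$$
X=\sum_eY_eh_e+Z,\qquad
Y_e=\begin{cases}\tau\,\mathrm{sign}(\ell-k)&\text{if }e=\{k,\ell\},\\ \xi_e&\text{if }k\notin e.\end{cases}\tag{3.1}
$$
These are Gaussian processes with continuous paths. Their covariances are bounded, and are strictly positive definite because that of $Z$ is.

To check (2.2), write $\mathcal I_e=[u,v]$ and, for $r>2N$, take
$$
\psi_e^{(r)}=r\,\big(1_{[v-1/r,\,v]}-1_{[u,\,u+1/r]}\big).\tag{3.2}
$$
Then $X(\psi_e^{(r)})=N^{1/2}(N^{-1}-r^{-1})Y_e+Z(\psi_e^{(r)})$, and the variance of the last term tends to 0. For the two populations in $e$, the projected means converge to $\pm\tau N^{-1/2}$, and the projected variances are equal and converge to 0. Each pair is therefore clustered asymptotically perfectly by $k$-means on one projection.

**Theorem 1.** *Let $K\ge2$, $L\geq 1$ and $\tau>0$. For the pairwise separable Gaussian populations at* (3.1)*, every convex rule with $L$ clusters satisfies*
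$$
\mathrm{purity}\le\frac{1+2\log_2L}{K}+K\tau^2.\tag{3.3}
$$

Taking $\tau=1/K$ gives the bound quoted in the introduction. The proof compares each population with an unpinned Brownian motion. Because the clusters are convex, they can treat $\Pi_k$ differently from Brownian motion only by recording information about the increments attached to $k$, and a complete difference costs about one bit. A cluster index carries at most $\log_2L$ bits, and each increment is attached to only two populations.

For small $K$ the bound (3.3) says little. The next result shows that the difficulty begins with three populations, where three clusters cannot do appreciably better than purity $5/6$.

**Proposition 1.** *Fix $K\ge3$ and $\epsilon>0$. If $\tau$ is small enough then, for the populations at* (3.1)*, every convex rule with $K$ clusters has purity at most $1-(2K)^{-1}+\epsilon$.*

Since (3.3) holds for all convex rules, it bounds the purity on new curves of any convex rule chosen from the data. It also bounds the purity in the sample itself, defined by replacing $P_k(\mathcal C_c)/K$ in (2.1) by the corresponding sample proportion, if the projections are sought in a space that is not too large.

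**Corollary 1.** *Fix $K$, $L$ and $\tau$, and draw $n$ independent curves from the mixture of the populations at* (3.1)*. Suppose that they are clustered by a data-dependent convex rule with $L$ clusters. Suppose also that each cluster is an intersection of at most $L$ sets of the form $\{x(\psi)\le c\}$ or $\{x(\psi)<c\}$, with $\psi$ in a nonrandom linear space of dimension $r_n=o(n)$. Then the sample purity is at most the right-hand side of* (3.3) *plus $o_P(1)$.*

This includes the hierarchical procedure of DHP with the first $o(n)$ elements of any fixed basis.

### 3.2 Sharpness of the bound

Theorem 1 shows that about $2^{K/2}$ clusters can be necessary, whereas the knockout uses $2^{K-1}$. The smaller exponent is the correct one.

**Theorem 2.** *For any $K\ge2$ pairwise separable Gaussian populations, there is a hierarchical rule with at most*
$$
2^{K/2}\exp\{CK^{2/3}(\log K)^4\}
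$$
*clusters and purity at least $1-CK^{-1/3}$.*

The rule has two stages. If $|D_{k\ell}(x)|$ is large then $x$ is typical of neither $\Pi_k$ nor $\Pi_\ell$. We can then discard both, at the price of recording the sign of $D_{k\ell}(x)$. The first stage does this, with thresholds chosen so that it is almost always predictable whether $|D_{k\ell}(X)|$ will be large. On the indices that survive, $(D_{k\ell}(x))$ is an antisymmetric matrix with entries of moderate size. We regard it as a zero-sum game in which the true population beats every other strategy, and the second stage finds that strategy at small additional cost.

Together, the theorems determine the purity that pairwise separability guarantees. Let $\pi(K,L)$ be the infimum, over all families of $K$ pairwise separable Gaussian populations, of the supremum of (2.1) over convex rules with $L$ clusters.

**Corollary 2.** *As $L\to\infty$, uniformly in $K\ge2$,*
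$$
\pi(K,L)=\{1+o(1)\}\min\Big(1,\frac{2\log_2L}{K}\Big).\tag{3.4}
$$
*The same holds if only hierarchical rules are allowed. In particular, $\pi(K,K)\sim2K^{-1}\log_2K$.*

## 4 Extension to populations with bounded spread

Condition (2.2) says nothing about the behaviour of a third population along $\psi_{k\ell}^{(r)}$. We say that pairwise separable populations have *spread at most $M$* if the sequences in (2.2) can be chosen so that
$$
\limsup_{r\to\infty}\ \max_{j,k,\ell}\ \mathrm{var}\{D_{k\ell}(X)\mid J=j\}\le M^2.\tag{4.1}
$$
In the limit, every projected standard deviation is then at most $M$ times half the distance between the projected means of the pair. Pairwise separable populations with a common covariance have spread 0, and those at (3.1) have spread at most $1/\tau$.

**Theorem 3.**

*(i) For any $K$ pairwise separable populations with spread 0, Gaussian or not, there are hierarchical rules with $K$ clusters and purity arbitrarily close to 1.*

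*(ii) For any $K$ pairwise separable Gaussian populations with spread at most $M$, where $M\ge1$, there is a hierarchical rule with at most $\exp\{CM^2(\log K)^5\}$ clusters and purity at least $1-4/K$.*

*(iii) If $4\le M\le K^{1/2}$, there exist $K$ pairwise separable Gaussian populations with spread at most $M$, for which every convex rule with purity at least $1/2$ has at least $2^{M^2/256-1}$ clusters.*

Let $L(K,M)$ be the least number of convex clusters that permits purity $1/2$ for all families of $K$ pairwise separable Gaussian populations with spread at most $M$. Parts (ii) and (iii), together with the knockout, show that for each fixed $a>0$,
$$
\log L(K,K^a)=K^{\min(2a,1)+o(1)}\quad\text{as }K\to\infty.\tag{4.2}
$$
The same holds if we ask for purity $1-4/K$ instead of $1/2$.

## 5 Discussion

Our results do not contradict those of DHP. They show that, when covariances differ, assumptions on all the populations jointly cannot be replaced by the two-population assumptions on each pair. Neither additional projections nor a polynomial number of additional clusters compensates for their absence.

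The obstacle is convexity, and not a lack of information in the curves. For any pairwise separable populations, assign $x$ to the index $k$ that minimises $\sum_{\ell\ne k}\{D_{k\ell}(x)-1\}^2$. Under $P_j$ this sum converges in probability to 0 when $k=j$, and otherwise contains a term that converges to 4. This quadratic rule is therefore asymptotically perfect with $K$ clusters, which in general are not convex.

The rules in Theorem 2 and Theorem 3(i) and (ii) are built from the true distributions. They establish that the lower bounds are sharp in the senses stated, but we do not claim that the $k$-means criterion finds them. We have not determined the power of $\log K$ needed in Theorem 3(ii). Nor have we found, for fixed $K$, the exact number of convex clusters that always permits purity arbitrarily close to 1; it lies between $2^{(K-1)/2}$ and $2^{K-1}$.

## A Technical arguments

We use Prékopa's (1973) theorem in the following form: if $\gamma$ is a Gaussian measure on a Euclidean space, and $A$ and $B$ are convex, then $\gamma\{(A+B)/2\}^2\ge\gamma(A)\gamma(B)$.

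### A.1 Proof of Theorem 1

We begin with the inequality that converts convexity into information.

**Lemma 1.** *Let $f:\mathbb R^d\to[0,1]$ be measurable, and let $z\in\mathbb R^d$ be such that $f(z+x)f(z-x)\le f(z)^2$ for all $x$. Let $U$ be standard normal in $\mathbb R^d$, and suppose that $m=Ef(U)>0$. Then*
$$
\{m-f(z)\}_+\le E\Big\{f(U)\log_2\frac{f(U)}m\Big\}+\frac{E\{f(U)(\|z\|^2/2-z^\top U)\}}{\log2}.\tag{A.1}
$$

*Proof.* The binary entropy, in bits, satisfies $H(p)\le2\{p(1-p)\}^{1/2}$ (Lin, 1991). To verify this, put $p=(1+y)/2$. The coefficients of $y^{2i}$, $i\geq 1$, in $1-H(p)$ and in $1-(1-y^2)^{1/2}$ are, respectively,
$$
\frac1{2i(2i-1)\log2}\qquad\text{and}\qquad\binom{2i}{i}\frac{4^{-i}}{2i-1}.
$$
Each sequence sums to 1, and the ratio of the second to the first increases with $i$. Their difference thus changes sign once, from positive to negative, so the first series dominates for $|y|\le1$. Taking $p=a/(a+b)$, we deduce that for $a,b\ge0$ and $s=(a+b)/2$,
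$$
\tfrac12(a\log_2a+b\log_2b)=s\log_2s+s\{1-H(p)\}\ge s\log_2s+s-(ab)^{1/2}.\tag{A.2}
$$

Let $\varphi$ be the density of $U$, and put $g=f\varphi$. The right-hand side of (A.1) equals
$$
\Delta=\int g(u)\log_2\frac{g(u)}{m\,\varphi(u-z)}\,du.
$$
This is $m$ times a Kullback–Leibler divergence, so $\Delta\ge0$. Now put $a(x)=g(z+x)$, $b(x)=g(z-x)$ and $s=(a+b)/2$, so that $\int s=m$. By the symmetry of $\varphi$ and (A.2),
$$
\Delta=\frac12\int\Big(a\log_2\frac a{m\varphi}+b\log_2\frac b{m\varphi}\Big)\ge\int s\log_2\frac s{m\varphi}+m-\int(ab)^{1/2}.
$$
The first integral on the right is again nonnegative. By assumption, $(ab)^{1/2}\le f(z)\,e^{-\|z\|^2/2}\varphi\le f(z)\varphi$. Hence $\Delta\ge m-f(z)$. $\square$

Next we reduce the problem to $\mathbb R^N$. Let $Q_k$ be the distribution of $Y=(Y_e)$ under $P_k$. Given a convex rule with labels $k(c)$, define $\mathcal C_c(Z)=\{y:\sum_ey_eh_e+Z\in\mathcal C_c\}$. These sets form a convex partition of $\mathbb R^N$. Since $Z$ is independent of $(J,Y)$,
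$$
\sum_cP_{k(c)}(\mathcal C_c)=E\sum_cQ_{k(c)}\{\mathcal C_c(Z)\}.\tag{A.3}
$$
It is therefore enough to bound $\sum_cQ_{k(c)}(A_c)$ for a partition of $\mathbb R^N$ into convex Borel sets $A_1,\ldots,A_L$.

Let $G$ be the index of the set that contains the standard normal vector $\xi=(\xi_e)$, and put $\gamma_c=P(G=c)$. Fix $k$ and let $U_k=(\xi_e:k\in e)$. For $u\in\mathbb R^{K-1}$, let $f_c(u)$ be the standard normal measure of the section of $A_c$ on which the coordinates with $k\in e$ equal $u$. Then $\sum_cf_c=1$ and $Ef_c(U_k)=\gamma_c$. Also $Q_k(A_c)=f_c(z)$, where $z$ is the vector of pinned values and $\|z\|^2=(K-1)\tau^2$.

By convexity of $A_c$ and Prékopa's theorem, $f_c(z+x)f_c(z-x)\le f_c(z)^2$ for all $x$. Apply Lemma 1 to each $c$ with $\gamma_c>0$, and add. The first terms in (A.1) add to the mutual information $I(U_k;G)$, in bits. The second terms add to $\|z\|^2/(2\log 2)$, since $EU_k=0$. Thus
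$$
\sum_c\{\gamma_c-Q_k(A_c)\}_+\le I(U_k;G)+K\tau^2.
$$
The left-hand side is the total variation distance between two probability vectors, so it is at least $\sum_{c:k(c)=k}\{Q_k(A_c)-\gamma_c\}$. Summing over $k$ gives
$$
\sum_cQ_{k(c)}(A_c)\le1+\sum_kI(U_k;G)+K^2\tau^2.\tag{A.4}
$$

We finish with Shearer's argument (Chung et al., 1986). Order the pairs, and let $\xi_{<e}$ denote the coordinates that precede $e$. By the chain rule and the independence of the coordinates,
$$
I(U_k;G)=\sum_{e\ni k}I\big\{\xi_e;\,G,(\xi_{e'}:e'<e,\ k\in e')\big\}\le\sum_{e\ni k}I(\xi_e;G,\xi_{<e})=\sum_{e\ni k}I(\xi_e;G\mid\xi_{<e}).
$$
Each pair contains two indices, so $\sum_kI(U_k;G)\le2I(\xi;G)\le2\log_2L$. Together with (A.3) and (A.4), this proves (3.3).

### A.2 Proof of Proposition 1

Suppose that the result fails. By (A.3), along a sequence $\tau\to0$ there are convex partitions of $\mathbb R^N$ into $K$ labelled sets with $\sum_cQ_{k(c)}(A_c)>K-\frac12+K\epsilon$. Every label must occur, since otherwise the sum is at most $K-1$. After renumbering, $Q_k(A_k)>\frac12+\epsilon$ for each $k$.

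For $k\ne\ell$, the sets $A_k$ and $A_\ell$ are convex, nonempty and disjoint. Hence there are a unit vector $u$ and a number $c$ such that $u^\top y\ge c$ on $A_k$ and $u^\top y\le c$ on $A_\ell$. Let $m_k$ and $s_k$ be the mean and standard deviation of $u^\top Y$ under $Q_k$, and let $q>0$ be the $(\frac12+\epsilon)$-quantile of the standard normal distribution. Then
$$
m_k-c\ge qs_k,\qquad c-m_\ell\ge qs_\ell.
$$
Since $|m_k|$ and $|m_\ell|$ are at most $\tau K^{1/2}$, it follows that $c$, $s_k$ and $s_\ell$ tend to 0. Moreover, $s_k^2+s_\ell^2\ge\sum_{e\ne\{k,\ell\}}u_e^2$. Along a subsequence, $u$ therefore converges to plus or minus the coordinate vector indexed by $\{k,\ell\}$.

Choose one subsequence for all pairs. Each $A_k$ lies in an intersection of $K-1$ half-spaces that converge to half-spaces fixing the signs of $K-1$ distinct coordinates. Hence $\limsup P(\xi\in A_k)\le2^{1-K}$. Summing over $k$ gives $1\le K2^{1-K}$, which is false for $K\ge3$.

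### A.3 Proof of Corollary 1

Half-spaces in dimension $r_n$ have Vapnik–Chervonenkis dimension $r_n+1$. For large $n$, intersections of at most $L$ of them therefore pick out no more than $\{2en/(r_n+1)\}^{L(r_n+1)}=e^{o(n)}$ subsets of any $2n$ points. The inequality of Vapnik and Chervonenkis (1971) bounds the probability of a uniform deviation greater than $\delta$ by $4e^{-n\delta^2/8}$ times this number. Hence, for each $k$, the proportion of curves that come from $\Pi_k$ and lie in $\mathcal C$ equals $P_k(\mathcal C)/K+o_P(1)$, uniformly over such intersections $\mathcal C$. The sample purity thus differs from (2.1) by $o_P(1)$, and Theorem 1 applies.

### A.4 Proof of Theorem 2

We first construct the second stage of the rule. It simulates the algorithm of Grigoriadis and Khachiyan (1995) by rejection sampling, so that each step uses only thresholds on projections and has few possible outcomes.

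**Lemma 2.** *Let $V\subseteq\{1,\ldots,K\}$ be nonempty and let $b\ge1$. There is a random labelled hierarchical rule, with at most $\exp\{Cb^2(\log K)^2\}$ clusters, that has the following property. If $x$ is typical of $\Pi_j$ for some $j\in V$, and $|D_{k\ell}(x)|\le b$ for all $k,\ell\in V$, then $x$ receives label $j$ with probability at least $1-2/K$.*

*Proof.* Put $\lambda=1/(2b^2)$ and $T=\lceil16b^2\log K\rceil$. If $T\ge K$ the knockout on $V$ suffices, so assume that $T<K$. We select indices $\ell_1,\ldots,\ell_T$ in turn. Given the first $t$ of them, define
$$
w_k(t)=\exp\Big\{\lambda\sum_{i\le t}D_{k\ell_i}(x)\Big\},\qquad\Phi_t=\sum_{k\in V}w_k(t).
$$
To select $\ell_{t+1}$, run through a list of independent proposals $(k,U)$, uniform on $V\times(0,1)$, and accept the first index $k$ for which $w_k(t)>2K^4U$. A separate list is drawn in advance for each $t$. Given the lists and the earlier selections, each test is a threshold on one projection of $x$.

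If, for some $t$, the first $4K^6$ proposals are all rejected, we stop and assign an arbitrary label. Otherwise the label is the result of the knockout on $\{\ell_1,\ldots,\ell_T\}$. This hierarchical rule has at most $(4K^6+1)^T2^T\le\exp\{Cb^2(\log K)^2\}$ clusters.

Fix $x$ as in the statement. Since $w_j(t)\ge1$, each proposal is accepted with probability at least $1/(2K^5)$. The probability of stopping early is thus at most $Te^{-2K}\le1/K$. It remains to show that, with unlimited lists, $j$ is selected with probability at least $1-1/K$.

Put $S_t=\Phi_te^{-\lambda t/4}$, and note that $2\log K\le\lambda T/4\le2\log K+1/8$. If $t<T$ and $S_t<K^2$, then every weight is below $2K^4$, so that $\ell_{t+1}=\ell$ with probability $p_\ell=w_\ell(t)/\Phi_t$. In that case, by antisymmetry,
$$
E(\Phi_{t+1}\mid\ell_1,\ldots,\ell_t)=\Phi_t\sum_{k,\ell\in V}p_kp_\ell\cosh\{\lambda D_{k\ell}(x)\}\le\Phi_te^{\lambda^2b^2/2}=\Phi_te^{\lambda/4}.
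$$
Thus $S_t$, stopped when it first reaches $K^2$, is a nonnegative supermartingale for $t\le T$. Since $S_0\le K$, it reaches $K^2$ with probability at most $1/K$. On the other hand, if $j$ is never selected then $w_j(T)\ge e^{\lambda T/2}$, whence $S_T\ge e^{\lambda T/4}\ge K^2$. $\square$

We now prove the theorem. We may assume that $K$ exceeds any given absolute constant, since otherwise the claim is trivial for large $C$. By (2.4), we can fix $r$ so that $X$ is typical of $\Pi_J$ with probability at least $1-1/K$. Put
$$
\eta=K^{-1/3},\qquad m=\lceil6\eta^{-1}\log K\rceil,\qquad b=2+5m,\qquad s=\lceil K^{2/3}\log K\rceil.
$$

*The first stage.* Initially all indices are active. Go through the $N$ pairs in a fixed order, skipping those that contain an inactive index. Suppose that we reach the pair $\{k,\ell\}$ in a cell $A$, and write $D=D_{k\ell}(X)$. Cells of probability zero are not divided. Otherwise put
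$$
u=\begin{cases}2&\text{if }P(|D|\le2\mid X\in A)\le\eta\quad\text{(a test of type 1)},\\ b&\text{otherwise}\quad\text{(a test of type 2)}.\end{cases}
$$
Divide $A$ into the three convex parts on which $D<-u$, $|D|\le u$ and $D>u$. In the two outer parts, make both $k$ and $\ell$ inactive.

Any curve meets at most $K/2$ outer outcomes. At the end, the set $V$ of active indices satisfies $|D_{k\ell}(x)|\le b$ for all $k,\ell\in V$. Moreover, $j\in V$ if $x$ is typical of $\Pi_j$, because then $|D_{j\ell}(x)|\le3/2$ for all $\ell$.

Call the middle outcome of a test of type 1, and the outer outcomes of a test of type 2, *unusual*. Let $R_1$ and $R_2$ be the numbers of unusual outcomes of the two types met by $X$. We show that both are small.

*Tests of type 1.* Suppose that $R_1\ge s$. Since $s\le K/2$ and there are at most $K/2$ outer outcomes, at least $s$ of the first $K$ tests of type 1 have the middle outcome. Each has that outcome with probability at most $\eta$, given the past. Hence
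$$
P(R_1\ge s)\le\binom Ks\eta^s\le(e/\log K)^s\le1/K.\tag{A.5}
$$

*Tests of type 2.* Consider such a test in a cell $A$, and let $\rho_j=P(J=j\mid X\in A)$. Let $\mathcal J$ be the set of $j$ for which $\rho_j>0$ and $P_j(|D|\le2\mid A)\ge\eta/2$. Since $P(|D|\le 2\mid X\in A)>\eta$, we have $\sum_{j\in\mathcal J}\rho_j\ge\eta/2$.

For $j\in\mathcal J$, put $F(y)=P_j(D>y\mid A)$. The cell $A$ is convex and is determined by finitely many projections, so Prékopa's theorem gives $F(y)F(y+10)\le F(y+5)^2$. Also $F(-3)-F(2)\ge\eta/2$, so that $F(2)\le(1-\eta/2)F(-3)$. It follows by induction that $F(b)\le(1-\eta/2)^m\le K^{-3}$. The same argument applies to $-D$. Therefore $p_j=P_j(|D|>b\mid A)$ satisfies $p_j\le2K^{-3}$ for $j\in\mathcal J$.

Let $q=\sum_j\rho_jp_j$ be the conditional probability of an unusual outcome. Let $I_A$ be the mutual information, now in natural units, between $J$ and the outcome of the test, given $X\in A$. The Kullback–Leibler divergence of the Bernoulli$(p_j)$ distribution from the Bernoulli$(q)$ distribution is at least $(q^{1/2}-p_j^{1/2})^2$, and hence at least $(q/2-p_j)_+$. Averaging over $j$ gives $I_A\ge(\eta/2)(q/2-2K^{-3})$, that is,
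$$
q\le4K^{-3}+4I_A/\eta.
$$
By the chain rule, the sum of $P(X\in A)\,I_A$ over all tests is the information about $J$ in the whole sequence of outcomes, which is at most $\log K$. Each curve meets at most $N$ tests, so $ER_2\le4NK^{-3}+4\eta^{-1}\log K\le5K^{1/3}\log K$. By Markov's inequality,
$$
P(R_2\ge s)\le5K^{-1/3}.\tag{A.6}
$$

*Counting the clusters.* Truncate the first stage by leaving a cell undivided once $2s$ unusual outcomes have occurred. By (A.5) and (A.6), $X$ falls in such a cell with probability at most $6K^{-1/3}$. A final cell of the truncated rule is determined by the set of pairs that gave unusual outcomes, together with the signs of at most $K/2$ outer outcomes. The number of cells is therefore at most $(N+1)^{2s}2^{K/2}\le K^{4s}2^{K/2}$.

In each cell where the first stage was completed and $V$ is nonempty, apply Lemma 2, with randomisation independent of $(J,X)$. Label the other cells arbitrarily. The total number of clusters is at most
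$$
2^{K/2}K^{4s}\exp\{Cb^2(\log K)^2\}\le2^{K/2}\exp\{CK^{2/3}(\log K)^4\}.
$$
The label of $X$ differs from $J$ with probability at most $6K^{-1/3}+3/K$. Some realisation of the random rule does at least as well as this average, which proves the theorem.

### A.5 Proof of Corollary 2

Letting $\tau\to0$ in Theorem 1 gives $\pi(K,L)\le\min\{1,(1+2\log_2L)/K\}$, which is the upper bound in (3.4).

For the lower bound, if $K\le\log_2L$ then the knockout gives purity arbitrarily close to 1. Otherwise, let $K_L$ be the largest number of populations for which the bound on the number of clusters in Theorem 2 does not exceed $L$. Then $K_L\sim2\log_2L$. Apply Theorem 2 to $K'=\min(K,K_L)$ of the populations, noting that $K'\ge\log_2L$ for large $L$. On all $K$ populations, the resulting hierarchical rule has purity at least $(K'/K)\{1-C(\log_2L)^{-1/3}\}$, as required.

### A.6 Proof of Theorem 3

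Write $m_j(k,\ell)=E\{D_{k\ell}(X)\mid J=j\}$. In parts (i) and (ii), each cell carries a nonempty set $V$ of candidate indices, starting from $V=\{1,\ldots,K\}$.

*Part (i).* If $V$ contains two indices $k$ and $\ell$, the numbers $m_j(k,\ell)$, $j\in V$, include $-1$ and $1$. Two consecutive ones therefore differ by at least $2/K$. Divide the cell by thresholding $D_{k\ell}$ midway between these two, and divide $V$ correspondingly into two nonempty parts. This ends with $K$ clusters, each carrying one index. By Chebyshev's inequality, the probability of error is at most $K^3$ times the largest variance in (4.1), which tends to 0.

*Part (ii).* Fix $r$ so large that the variances in (4.1) are at most $2M^2$, and that $X$ is typical of $\Pi_J$ with probability at least $1-1/K$. Put $d=4M(\log K)^{1/2}$. By the Gaussian tail bound, with probability at least $1-2NK^{-4}\ge1-1/K$,
$$
|D_{k\ell}(X)-m_J(k,\ell)|\le d\quad\text{for all }k,\ell.\tag{A.7}
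$$

We first separate candidates whose projected means are very different, by a region-growing argument in the style of Leighton and Rao (1999). Let $q=\lceil\log_2K\rceil$. Suppose that, for some $(k,\ell)$, the numbers $m_j=m_j(k,\ell)$, $j\in V$, have range greater than $6d(q+1)$. Interchanging $k$ and $\ell$ if necessary, their minimum $m_*$ lies more than $3d(q+1)$ below their median. Put $v=\#V$ and
$$
n_i=\#\{j\in V:m_j<m_*+3di\}.
$$
Then $1\le n_1\le\cdots\le n_{q+1}\le v/2$, so $n_{i+1}\le2n_i$ for some $i\le q$.

Divide the cell according to whether $D_{k\ell}\le m_*+3d(i+\frac12)$. The lower part keeps the $n_{i+1}$ candidates with $m_j<m_*+3d(i+1)$, and the upper part keeps the $v-n_i$ candidates with $m_j\ge m_*+3di$. Both sets are nonempty and smaller than $V$, and under (A.7) the index $J$ is never lost. Since
$$
n_{i+1}^2+(v-n_i)^2\le n_iv+v(v-n_i)=v^2,
$$
the sum of the squared sizes of the candidate sets never increases. The process therefore ends with at most $K^2$ cells.

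In a final cell, every such range is at most $6d(q+1)$. If (A.7) holds then, using $m_k(k,\ell)=1$, we have for distinct $k,\ell\in V$
$$
|D_{k\ell}(X)|\le b:=1+d+6d(q+1)\le CM(\log K)^{3/2}.
$$
Apply Lemma 2 in each final cell, and fix a realisation that does at least as well as the average. The rule has at most $\exp\{CM^2(\log K)^5\}$ clusters, and errs with probability at most $4/K$.

*Part (iii).* Let $K'=\lfloor M^2/8\rfloor$, so that $2\le K'\le K$ and $K'\ge M^2/16$. Take the populations at (3.1) with $K'$ in place of $K$ and with $\tau=1/M$. For $i=1,\ldots,\lceil K/K'\rceil$, form a copy of this family by adding the constant $i$ to every curve. Retain any $K$ of the resulting populations.

Two populations from the same copy are separated by the functions at (3.2). These integrate to zero, so the corresponding variances in (4.1) have limit at most $M^2$. Two populations from different copies are separated by $r1_{[0,1/r]}$, along which each projected mean converges to the index of its copy and every projected variance converges to 0. The populations are thus pairwise separable, with spread at most $M$.

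A translate of a convex rule is a convex rule, so Theorem 1 applies to each copy. Bounding the maximum in (2.1) by the sum of the maxima over the copies, of which there are at most $2K/K'$, we obtain
$$
\text{purity}\le\frac{2(1+2\log_2L)}{K'}+\frac{2K'}{M^2}\le\frac{2(1+2\log_2L)}{K'}+\frac14.
$$
Purity at least $1/2$ therefore requires $1+2\log_2L\ge K'/8\ge M^2/128$, which implies that $L\ge2^{M^2/256-1}$.
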